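\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\sX{\mathsf X}\def\sA{\mathsf A}\def\sT{\mathsf T}\def\sQ{\mathsf Q}
\def\rE{\mathbb E}\def\rP{\mathbb P}\def\P{\mathcal P}
\def\cB{\mathcal B}\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cW{\mathcal W}
\def\bL{\mathbf L}\def\bB{\mathbf B}\def\bK{\mathbf K}\def\bS{\mathbf S}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title{Sustaining Unstable Equilibria of Linear Mean-Field Games:\\ A Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

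\begin{document}
\maketitle

\begin{abstract}
When a stationary mean-field equilibrium is unstable, its policy can fail to be approximately Nash unless the number of agents $N$ is exponential in the horizon $1/(1-\beta)$, where $\beta$ is the discount factor. We show that in linear mean-field games a population logarithmic in the horizon suffices, provided that each agent may read a short message from the agent with which it is randomly coupled. We consider finite state and action spaces and positive transition probabilities. Linearity forces the growth factor $\lambda\ge1$ of the linearized population dynamics to be smaller than $\sqrt2$. For every equilibrium satisfying a regularity condition, which is generic when there are at least two actions, and every $0<\gamma<\frac12-\log_2\lambda$, we construct a local policy that is $\varepsilon$-Nash for the normalized cost, from an initial distribution near the equilibrium, whenever $N\ge C\varepsilon^{-1/\gamma}\log\frac1{\varepsilon(1-\beta)}$. No contraction or monotonicity is assumed. For an unstable equilibrium with a deterministic policy and $\beta\to1$, no local policies keep the population near the equilibrium with a better exponent, and without messages no polynomial rate is possible. In smooth nonlinear games with $d$ contacts per period, the corresponding threshold is $\lambda=\sqrt{d+1}$.
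\end{abstract}

\section{Introduction}

This paper is concerned with the linear mean-field games of Saldi \cite{Sal23}. In these games every agent meets a randomly drawn partner in each period, and the partner's state enters the agent's cost and transition. Both are therefore linear in the empirical distribution of the states. As elsewhere in mean-field game theory \cite{HMC06,LL07}, one solves the infinite population problem in order to obtain an approximate Nash equilibrium for $N$ agents.

Our goal is to carry out this last step when the agents are patient and the equilibrium is unstable. We allow one addition to the model: an agent may read a costless and possibly false message posted by its partner. We show that this is generically enough, and that linearity is the reason.

A stationary mean-field equilibrium consists of a distribution $\mu^*$ and a policy $\pi^*$ that is optimal against $\mu^*$ and leaves it invariant \cite{WBV08,AJW15}. Nothing in this definition makes $\mu^*$ attracting. If perturbations grow by a factor $\lambda>1$ per period, then sampling errors of order $N^{-1/2}$ become macroscopic after $O(\log N)$ periods. From then on, $\pi^*$ is a best response to the wrong distribution. Asymptotic results such as \cite{SBR18} do not see this effect, because $\beta$ is fixed before $N\to\infty$.

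The available quantitative results either exclude such growth or pay for it. The bound of \cite{Sal23} requires the product of $\beta$ and a Lipschitz constant of the population dynamics to be less than one. For ergodic games, \cite{TZ26} obtains rates under dissipativity and displacement monotonicity. Yardim, Goldman and He \cite{YGH24} prove the rate $N^{-1/2}$ for non-expansive dynamics. They also give Lipschitz games in which the equilibrium policy has a Nash gap of order at least $N^{-\log_2(1/\beta)}$, and finite-horizon games in which $N$ must be exponential in the horizon. These lower bounds concern the equilibrium policy itself. They leave open whether a small decentralized correction of it does better.

Several ideas that we use come from other settings. Feedback stabilization of a mean-field distribution is studied in \cite{EDKB17,Swarm}, where the controller observes population densities. Communication has been used to speed up learning in mean-field games \cite{BA23}. Khan and Jadbabaie \cite{KJ11} relate the instability of a linear system to the ability of a fixed network to estimate it, in the spirit of the data-rate theorems of control \cite{TM04}. Our policy combines gossip averaging \cite{KDG03} with prediction across a delay \cite{Smi57}. Its threshold has the form of the Kesten--Stigum bound \cite{KS66,EKPS00}, which compares the square of an eigenvalue with a branching number. To our knowledge, neither this threshold nor the rate below was known for mean-field games.

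\subsection{Contributions}

All results are for finite state and action spaces and positive transition probabilities. We also treat classical games, whose transitions depend smoothly but nonlinearly on the mean-field term, and we allow $d$ contacts per period. Let $\lambda$ be the larger of $1$ and the spectral radius of the linearized population dynamics. Put
\begin{equation}\label{gamma}
\gamma_d:=\max\left\{0,\ \frac12-\frac{\log\lambda}{\log(d+1)}\right\}\quad(d\ge1),\qquad \gamma_0:=0 .
\end{equation}

\begin{itemize}
\item[1.] Lemma~\ref{spectral} shows that $\lambda<\sqrt2$, and hence $\gamma_1>0$, at every stationary pair of every linear game. The constant $\sqrt2$ is best possible. In classical games $\lambda$ can be arbitrarily large.

\item[2.] For a regular equilibrium (Definition~\ref{regular}) and $0<\gamma<\gamma_d$, Theorem~\ref{upper} constructs a local policy with messages of $O(\log^2(1/\varepsilon))$ bits. Started from a distribution $\varepsilon$-close to $\mu^*$, it is $\varepsilon$-Nash for the normalized cost whenever
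\[
N\ge C\varepsilon^{-1/\gamma}\log\frac1{\varepsilon(1-\beta)} .
\]
The policy does not depend on $N$ or $\beta$. The deviating agent may observe the whole population and may lie. By Corollary~\ref{generic-cor}, for almost every linear game with at least two actions this applies to all equilibria, with one contact, uniformly for $\beta$ near one.

\item[3.] Theorem~\ref{lower} is a converse for unstable equilibria with a deterministic policy. As $\beta\to1$, no local policies can keep the empirical state-action distribution within $N^{-\gamma}$ of the equilibrium for any $\gamma>\gamma_d$. This holds even with unbounded messages and shared randomness. Thus one contact gives a polynomial rate at every regular equilibrium of a linear game, zero contacts do not, and no fixed number of contacts works for all classical games. The converse concerns the distance to the equilibrium, not the Nash gap.

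\item[4.] Section~\ref{example} gives a two-state linear game with a unique equilibrium whose policy is not $0.1$-Nash unless $N$ is exponential in the horizon. With messages, accuracy $0.1$ is reached once $N$ is logarithmic in the horizon.
\end{itemize}

\noindent\textbf{Notation.} We write $\P(\mathsf E)$ for the probability distributions on a finite set $\mathsf E$, $\rho(f)$ for the integral of $f$ under $\rho$, $\rad$ for the spectral radius, and $\spn h:=\max h-\min h$. Throughout, $\Delta:=d+1$. The positive constants $C$ and $c_0$ may change from line to line and never depend on $N$, $\beta$ or $\varepsilon$.

\section{Preliminary Definitions and Results}

We collect four probabilistic estimates. The first is a form of Chernoff's bound.

\begin{lemma}\label{chernoff}
For each $\delta>0$ there is $c_0>0$ such that every sum $W$ of independent $[0,1]$-valued random variables satisfies $\rP(W>(1+\delta)\rE W+u)\le e^{-c_0u}$ for all $u\ge0$.
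\end{lemma}

\begin{proof}
Let $c_0>0$ solve $e^{c_0}-1=(1+\delta)c_0$. Then $\rE e^{c_0W}\le\exp((1+\delta)c_0\rE W)$, and Markov's inequality applies.
\end{proof}

The second says that averaging with $d$ random contacts divides the variance by almost $\Delta$, even if one agent misbehaves.

\begin{lemma}\label{gossip}
Let $d\ge1$, $\Delta^{-1/2}<\theta<1$, $0<\sigma<1$ and $N\ge\sigma^{-2}$. Suppose that the numbers $y_i(j)\in[-b,b]$ satisfy
\[
y_i(j+1)=\frac1\Delta\Big(y_i(j)+\sum_{l=1}^dy_{n_{i,l}(j)}(j)\Big),\qquad i=2,\dots,N,
\]
where, given the past and $(y_i(j))_{i\le N}$, the indices $n_{i,l}(j)$ are independent and uniform on $\{1,\dots,N\}$. The values $y_1(j)$ are otherwise arbitrary. Let $m_j$ and $v_j$ be the empirical mean and standard deviation of $(y_i(j))_{i\le N}$. With probability at least $1-3ke^{-c_0N\sigma^2}$, where $c_0=c_0(d,\theta)$, we have
\[
\Big(\frac1N\sum_{i=1}^N|y_i(j)-m_0|^2\Big)^{1/2}\le\theta^jv_0+6kb\sigma\qquad\text{for all }j\le k .
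\]
\end{lemma}

\begin{proof}
Condition on the past at round $j$. For every $i$, including $i=1$, let $Y_i$ be the right side of the recursion minus $m_j$. These variables are independent and bounded by $2b$, and
\[
\frac1N\sum_i\rE Y_i=0,\qquad\frac1N\sum_i\rE Y_i^2=\frac{v_j^2}\Delta .
\]
Apply Hoeffding's inequality, and Lemma~\ref{chernoff} with $1+\delta=\Delta\theta^2$. Outside an event of probability $3e^{-c_0N\sigma^2}$ we get $|\frac1N\sum_iY_i|\le b\sigma$ and $\frac1N\sum_iY_i^2\le\theta^2v_j^2+b^2\sigma^2$. Changing the first coordinate moves the mean by at most $2b/N$ and the standard deviation by at most $2b/\sqrt N$. Hence $|m_{j+1}-m_j|\le3b\sigma$ and $v_{j+1}\le\theta v_j+3b\sigma$. Iterating gives the claim.
\end{proof}

The third compares the probabilities of a rare event under two nearby laws.

\begin{lemma}\label{ratio}
Let $P$ and $Q$ be laws of a finite sequence $(o_l)$ of finitely valued random variables. Suppose that $|\log(P(o_l|o_{<l})/Q(o_l|o_{<l}))|\le b_l$ for all $l$ and all values of the variables. If $\sum_lb_l^2\le h^2$ and $1\le\ell\le1/h$, then every event $E$ satisfies
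\[
|P(E)-Q(E)|\le Ch\ell\,Q(E)+4e^{-\ell^2/2}.
\]
\end{lemma}

\begin{proof}
Under either law, the $l$th increment of the log-likelihood ratio has conditional mean at most $b_l(e^{b_l}-1)\le2b_l^2$ in absolute value. By the Azuma--Hoeffding inequality, the log-likelihood ratio is at most $h\ell+2h^2\le3h\ell$ in absolute value, outside an event of probability at most $2e^{-\ell^2/2}$ under both laws. Off this event, the likelihood ratio is $1+O(h\ell)$.
\end{proof}

The last estimate is the tail bound for read-$R$ families \cite[Theorem 1.1]{GLSS15}.

\begin{lemma}\label{read}
Let $Y_1,\dots,Y_N$ be $\{0,1\}$-valued functions of independent random variables, each of which is an argument of at most $R$ of the functions. Then $\rP(|\frac1N\sum_i(Y_i-\rE Y_i)|\ge u)\le2e^{-2Nu^2/R}$ for all $u>0$.
\end{lemma}

\section{Linear Mean-field Games with Messages}

Let $\sX$ and $\sA$ be finite state and action spaces with $|\sX|\ge2$. Agent $i$ has state $x_i(t)$ and action $a_i(t)$. We write $\mu_t$ for the empirical distribution of the states and $\zeta_t$ for that of the state-action pairs.

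In period $t$, each agent first posts a message and chooses an action. It then draws contacts $n_{i,1}(t),\dots,n_{i,d}(t)$, independently and uniformly from $\{1,\dots,N\}$, and observes their states and messages. Finally the agents move, independently given the past, in one of the following two ways.

In a \emph{linear} game, the first contact is the agent's partner. If the partner's state is $z_i(t)$, then
\[
x_i(t+1)\sim\bar p(\,\cdot\,|x_i(t),a_i(t),z_i(t)),
\]
and the cost is $\bar c(x_i(t),a_i(t),z_i(t))$. When $d=0$, a partner is drawn in the same way, but only its state is observed. We put
\[
p(\,\cdot\,|x,a,\mu):=\sum_z\bar p(\,\cdot\,|x,a,z)\mu(z),\qquad c(x,a,\mu):=\sum_z\bar c(x,a,z)\mu(z).
\]

In a \emph{classical} game, $p$ and $c$ are given directly, and $x_i(t+1)\sim p(\,\cdot\,|x_i(t),a_i(t),\mu_t)$ regardless of the contacts. The agents do not observe $\mu_t$ or $c(x_i(t),a_i(t),\mu_t)$.

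We use two classes of policies. A \emph{local} policy chooses messages and actions, possibly at random, from the agent's own states and actions and from what it has observed. A \emph{global} policy may also use the past and the current states of all agents. The normalized cost of agent $i$ is
\[
J_i:=(1-\beta)\,\rE\sum_{t\ge0}\beta^tc(x_i(t),a_i(t),\mu_t).
\]

\begin{definition}
Given an initial distribution, a joint policy is an \emph{$\varepsilon$-Nash equilibrium} if no agent $i$ can reduce $J_i$ by more than $\varepsilon$ by switching to a global policy.
\end{definition}

\subsection{Stationary Infinite Population Limit}

For $\mu\in\P(\sX)$ and $\pi:\sX\to\P(\sA)$, let
\[
F(\mu,\pi):=\sum_{x,a}\mu(x)\pi(a|x)\,p(\,\cdot\,|x,a,\mu).
\]
We call $(\mu^*,\pi^*)$ a \emph{stationary pair} if $F(\mu^*,\pi^*)=\mu^*$.

\begin{definition}
A stationary pair is a \emph{mean-field equilibrium} (MFE) for $\beta\in(0,1]$ if there are $g\in\mathbb R$ and $h:\sX\to\mathbb R$ such that
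\begin{equation}\label{bellman}
\Gamma(x,a):=c(x,a,\mu^*)+\beta\sum_yp(y|x,a,\mu^*)h(y)-h(x)-g\ge0
\end{equation}
for all $(x,a)$, with equality whenever $\pi^*(a|x)>0$.
\end{definition}

For $\beta<1$ this says that $\pi^*$ is optimal against $\mu^*$, with value function $h+g/(1-\beta)$. The case $\beta=1$ is only used in a compactness argument. With $\zeta^*(x,a):=\mu^*(x)\pi^*(a|x)$, the \emph{tracking error} of a joint policy is
\[
\cE:=(1-\beta)\sum_{t\ge0}\beta^t\,\rE\|\zeta_t-\zeta^*\|_1 .
\]

\subsubsection{Assumptions}

The following conditions are in force throughout, for some $\alpha>0$.
\begin{itemize}
\item[(a)] In a linear game, $\bar p\ge\alpha$ and $0\le\bar c\le1$.
\item[(b)] In a classical game, $p\ge\alpha$ is twice continuously differentiable in $\mu$, and $c\in[0,1]$ is Lipschitz in $\mu$.
\end{itemize}
Linear games also satisfy the conditions in (b). In both cases $\mu^*\ge\alpha$. Moreover, \eqref{bellman} gives $\spn h\le1+(1-\alpha)\spn h$, so that
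\begin{equation}\label{span}
\spn h\le1/\alpha,\qquad 0\le\Gamma\le1+1/\alpha .
\end{equation}

Let $\sT:=\{v\in\mathbb R^\sX:\sum_xv(x)=0\}$ and $\mathsf U:=\{u\in\mathbb R^{\sX\times\sA}:\sum_au(x,a)=0\text{ for all }x\}$. At a stationary pair, define
\[
\bL:=D_\mu F(\mu^*,\pi^*):\sT\to\sT,\qquad\bB:=D_\pi F(\mu^*,\pi^*):\mathsf U\to\sT,
\]
and $\lambda:=\max\{1,\rad\bL\}$. The pair is \emph{unstable} if $\lambda>1$.

\begin{definition}\label{regular}
A stationary pair is \emph{regular} if $I-\bL$ is invertible and there is a linear map $\bK:\sT\to\mathsf U$ with $\rad(\bL+\bB\bK)<1$.
\end{definition}

The second requirement is the usual notion of stabilizability. It holds whenever $\bB$ is onto.

\subsubsection{Genericity of Regular Equilibria}

\begin{lemma}\label{generic}
Let $|\sA|\ge2$ and fix $\beta\in(0,1]$. For Lebesgue-almost every linear game $(\bar p,\bar c)$, every MFE is regular.
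\end{lemma}

\begin{proof}
Let $n=|\sX|$, and let $d_p$ and $d_c$ be the dimensions of the spaces of kernels and costs. Fix a possible support $\mathsf S\subset\sX\times\sA$ of the policy. Consider the semialgebraic set of tuples $(\mu,\pi,\bar p,\bar c)$ such that $(\mu,\pi)$ is an irregular MFE with this support. We bound its dimension.

The pairs $(\mu,\pi)$ form a set of dimension $|\mathsf S|-1$. Given such a pair, the equation $F(\mu,\pi)=\mu$ confines $\bar p$ to an affine space of dimension $d_p-n+1$. Irregular kernels are zeros of the polynomial $\det(I-\bL)\det(\bB\bB^\top)$, which does not vanish identically on that space. Indeed, fix $a_0\in\sA$ and take the point
\[
\bar p(\,\cdot\,|x,a,z)=\mu+\big(1_{\{a=a_0\}}-\pi(a_0|x)\big)(\delta_x-\mu).
\]
There $\bL=0$, and $\bB u=\sum_x\mu(x)u(x,a_0)(\delta_x-\mu)$ is onto. So the irregular kernels have dimension at most $d_p-n$.

Given $(\mu,\pi,\bar p)$, equality in \eqref{bellman} on $\mathsf S$ places the restriction of $c(\cdot,\cdot,\mu)$ to $\mathsf S$ in a subspace of dimension at most $n$, since we may normalize one value of $h$. The costs therefore have dimension at most $d_c-|\mathsf S|+n$.

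The total is at most $d_p+d_c-1$. Projection does not increase the dimension of a semialgebraic set \cite[Section 2.8]{BCR98}, and there are finitely many supports. This completes the proof.
\end{proof}

\subsection{Linearity Limits Instability}

The next lemma is where linearity matters. Its proof uses the orthogonality of first-order Hoeffding projections.

\begin{lemma}\label{spectral}
At every stationary pair of a linear game, $\lambda\le\sqrt{2(1-\alpha)}$. In particular, $\gamma_1\ge\frac12\log_2\frac1{1-\alpha}>0$. The supremum of $\lambda$ over all stationary pairs of linear games is $\sqrt2$.
\end{lemma}

\begin{proof}
Let $X,Z\sim\mu^*$ be independent, and let $Y$ be the next state of an agent in state $X$ with partner $Z$ under $\pi^*$. Then $Y\sim\mu^*$. The adjoint $\bL^*$ acts on functions modulo constants. For $f$ with $\mu^*(f)=0$ it is given by $\bL^*f=f_1+f_2$, where
\[
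f_1(x):=\rE[f(Y)|X=x],\qquad f_2(z):=\rE[f(Y)|Z=z].
\]
The variables $f_1(X)$ and $f_2(Z)$ are projections of $\rE[f(Y)|X,Z]$ onto orthogonal subspaces. The conditional law of $Y$ dominates $\alpha\mu^*$, so $\Var(f(Y)|X,Z)\ge\alpha\|f\|^2$, with the norm of $L^2(\mu^*)$. Hence
\[
\|f_1+f_2\|^2\le2(\|f_1\|^2+\|f_2\|^2)\le2\,\rE\big[\rE[f(Y)|X,Z]^2\big]\le2(1-\alpha)\|f\|^2 .
\]
Since $\alpha\le1/2$, the first two assertions follow.

For the last one, take $\sX=\{-M,\dots,M\}$ and $1/2<b<1/\sqrt2$. With probability $M^{-2}$, let $Y$ be uniform. Otherwise truncate $b(X+Z)$ to $[-M,M]$ and round it without bias to an adjacent integer. By Brouwer's theorem there is a symmetric stationary distribution. Its variance $v$ satisfies $v\le2b^2v+5/4$, so $v$ is bounded in $M$. No truncation occurs when $|Z|\le(1/b-1)M$, an event whose probability tends to one. Thus, if all increments of $f$ are at least $m\ge0$, all increments of $\bL^*f$ are at least $2b(1-o(1))m$. Iterating gives $\rad\bL\ge2b(1-o(1))$. Let $M\to\infty$ and then $b\uparrow1/\sqrt2$.
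\end{proof}

There is no such bound for classical games. Take $\sX=\sA=\{0,1\}$, $c(x,a,\mu)=a$ and $p(1|x,a,\mu)=\chi(\mu(1))+a/8$, where $\chi$ is smooth with values in $[1/4,3/4]$, $\chi(1/2)=1/2$ and $\chi'(1/2)>1$. The uniform distribution and the action $0$ form a regular MFE with $\lambda=\chi'(1/2)$, which is arbitrary.

\section{Approximate Equilibrium in $N$-agent Games}\label{sec-upper}

In this section $(\mu^*,\pi^*)$ is a regular stationary pair, $d\ge1$ and $0<\gamma<\gamma_d$.

The idea is as follows. After $k$ rounds of gossip, an agent knows the mean-field term of $k$ periods ago with an error of about $\Delta^{-k/2}$. Predicting the present multiplies this error by $\lambda^k$, and the product is small when $\lambda<\sqrt\Delta$. The difficulty is that the prediction also needs the corrections which the other agents have applied in the meantime, and the agents do not agree on these. We let them gossip about their corrections as well. The resulting error is proportional to their disagreement, and not to the size of the corrections. This allows the argument to close for every $\lambda<\sqrt\Delta$.

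\subsection{Construction of the Policy}

Since $\lambda\Delta^{-1/2}=\Delta^{-\gamma_d}$, we can fix $\Lambda>\lambda$ and $\theta\in(\Delta^{-1/2},1)$ with
\begin{equation}\label{theta}
\Lambda\theta<\theta^{2\gamma}.
\end{equation}
Choose a Euclidean norm $|\cdot|$ on $\sT$ for which $|\bL|<\Lambda$. Choose a closed ball $\cB\subset\P(\sX)$ around $\mu^*$ on which $|D_\mu F(\cdot,\pi^*)|<\Lambda$. Put $\bS:=\bL+\bB\bK$ and $\bK_s:=\bK\bS^s$, and fix $\tau\in(\Lambda\theta,1)$ with $|\bS^s|\le C\tau^s$ for all $s$. Fix $C_3\ge1$ such that $|[\bK_sq](x,a)|\le C_3|q|/|\sA|$ for all $s$, $q$, $x$ and $a$.

The policy has an integer parameter $k$. It also involves an integer $r$ and constants $C_1,C_2\ge1$, which are fixed in the proof of Lemma~\ref{track}. Until then, $C$ does not depend on $k,r,C_1,C_2$, and $k$ is large in terms of the other three. Set
\[
\sigma:=\theta^k,\qquad D:=C_1k\Lambda^k\sigma,\qquad R:=C_2D,\qquad\eta:=C_3R .
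\]
The last three quantities are of the same order and tend to zero as $k\to\infty$.

To make room for corrections of either sign, we move the target slightly. With $\upsilon$ the uniform policy, let
\[
\bar\pi:=\pi^*+\eta(\upsilon-\pi^*),\qquad\bar\mu:=\mu^*+\eta(I-\bL)^{-1}\bB(\upsilon-\pi^*).
\]
The initial states are independent with law $\bar\mu$.

Let $\sQ$ be a $D/2$-net of the ball $\{q\in\sT:|q|\le R\}$, contained in that ball, whose size does not depend on $k$. Its elements are called \emph{labels}. By the choice of $C_3$, $\bar\pi+\bK_sq$ is a policy for every label $q$. For $\rho\in\P(\sX\times\sQ)$ define
\[
\bar q(\rho):=\sum_{x,q}\rho(x,q)\,q,\qquad\kappa_x(\rho):=\sum_q\rho(x,q)\,(q-\bar q(\rho)),
\]
and
\[
G_s(\nu,\rho):=F\big(\nu,\bar\pi+\bK_s\bar q(\rho)\big)+\sum_{x,a}[\bK_s\kappa_x(\rho)](x,a)\,p(\,\cdot\,|x,a,\nu).
\]
If $\nu$ is the state marginal of $\rho$, then
\begin{equation}\label{meanG}
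G_s(\nu,\rho)=\sum_{x,q,a}\rho(x,q)\,[\bar\pi+\bK_sq](x,a)\,p(\,\cdot\,|x,a,\nu).
\end{equation}
So $G_s$ gives the expected next mean-field term when an agent with label $q$ uses $\bar\pi+\bK_sq$.

Write $s(t):=t\bmod r$. At time $t$, agent $i$ holds distributions $\rho_i^j(t)\in\P(\sX\times\sQ)$ for $1\le j\le\min\{t,k\}$. These estimate the distribution of states and labels at time $t-j$. The agent proceeds as follows.

\begin{itemize}
\item[(P1)] \emph{Prediction.} If $s(t)\ne0$, keep the previous label. If $s(t)=0$, put $m:=\min\{t,k\}$. Let $\hat\nu_m$ be the projection onto $\cB$ of the state marginal of $\rho_i^k(t)$ if $t\ge k$, and let $\hat\nu_m:=\bar\mu$ otherwise. For $j=m,\dots,1$, let $\hat\nu_{j-1}$ be the projection onto $\cB$ of $G_{s(t-j)}(\hat\nu_j,\rho_i^j(t))$. Project $\hat\nu_0-\bar\mu$ onto $\{|q|\le R\}$, and take a nearest label as $q_i(t)$.

\item[(P2)] \emph{Action.} Draw $a_i(t)$ from $[\bar\pi+\bK_{s(t)}q_i(t)](x_i(t),\cdot)$.

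\item[(P3)] \emph{Gossip.} Put $\rho_i^0(t):=\delta_{(x_i(t),q_i(t))}$ and post $\rho_i^j(t)$ for $0\le j\le\min\{t,k-1\}$. After reading the messages of the contacts, set
\[
\rho_i^{j+1}(t+1):=\frac1\Delta\Big(\rho_i^j(t)+\sum_{l=1}^d\rho^j_{n_{i,l}(t)}(t)\Big).
\]
\end{itemize}

The entries of $\rho_i^j(t)$ are multiples of $\Delta^{-j}$, so a message takes $O(k^2)$ bits. A message that is not of this form is read as a fixed default message.

\begin{lemma}\label{Glemma}
Let $\dist(\rho,\rho'):=|\bar q(\rho)-\bar q(\rho')|+\sum_x|\kappa_x(\rho)-\kappa_x(\rho')|$. For large $k$ and $\nu,\nu'\in\cB$,
\begin{gather}
|G_s(\nu,\rho)-G_s(\nu',\rho')|\le\Lambda|\nu-\nu'|+C\tau^s\dist(\rho,\rho'),\label{G1}\\
\big|G_s(\nu,\rho)-\bar\mu-\bL(\nu-\bar\mu)-\bB\bK_s\bar q(\rho)\big|\le C\Big(\sum_x|\kappa_x(\rho)|+\eta^2+|\nu-\bar\mu|^2\Big).\label{G2}
\end{gather}
\end{lemma}

\begin{proof}
We have $D_\nu G_s=D_\mu F(\nu,\pi^*)+O(\eta)$, and $G_s$ is affine in $(\bar q,\kappa)$ with coefficients of order $\tau^s$. This gives \eqref{G1}. For \eqref{G2}, expand $F$ at $(\mu^*,\pi^*)$ and use the identity $\bar\mu=\mu^*+\bL(\bar\mu-\mu^*)+\bB(\bar\pi-\pi^*)$.
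\end{proof}

\subsection{Stability under Unilateral Deviations}

\begin{lemma}\label{track}
The constants $r,C_1,C_2$ can be chosen so that the following holds for all large $k$ and all $N\ge\sigma^{-2}$. If agents $2,\dots,N$ follow {\rm(P1)--(P3)} and agent $1$ uses any global policy, then
\[
\rP(|\mu_t-\mu^*|>C\eta)\le Ck(t+1)e^{-c_0N\sigma^2}\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
For agent $1$, let $\rho_1^j(u)$ be its message as read by the others, and choose $\rho_1^k(u)$ arbitrarily. In particular $\rho_1^0(u)$ is a point mass, whose label we call $q_1(u)$. Put $\rho(u):=\frac1N\sum_i\rho_i^0(u)$ and $e_u:=\mu_u-\bar\mu$. The state marginal of $\rho(u)$ is within $O(1/N)$ of $\mu_u$. We write $\|\cdot\|_N$ for the root mean square over the agents.

\paragraph*{Step 1: A good event.}
By \eqref{meanG} and Hoeffding's inequality, each of the bounds
\begin{equation}\label{noise}
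|e_0|\le C\sigma,\qquad|\mu_{u+1}-G_{s(u)}(\mu_u,\rho(u))|\le C\sigma
\end{equation}
fails with probability at most $Ce^{-c_0N\sigma^2}$.

For each starting time $u$, apply Lemma~\ref{gossip} to $y_i(j)=\rho_i^j(u+j)(f)$. We take for $f$ the indicators of the states and the coordinates of the functions
\[
f_x(x',q):=1_{\{x'=x\}}\big(q-\bar q(\rho(u))\big).
\]
The indicators show that the state marginal of $\rho_i^k(u+k)$ is within $Ck\sigma$ of $\mu_u$ in $\|\cdot\|_N$. For $\rho=\rho(u)$ and any $\rho'$, we have
\begin{align*}
\bar q(\rho')-\bar q(\rho)&=\sum_x(\rho'-\rho)(f_x),\\
\kappa_x(\rho')-\kappa_x(\rho)&=(\rho'-\rho)(f_x)-\rho'(\{x\}\times\sQ)\big(\bar q(\rho')-\bar q(\rho)\big).
\end{align*}
Since $|f_x|\le2R$, it follows that for $j\le k$,
\begin{equation}\label{dist}
\big\|\dist(\rho_i^j(u+j),\rho(u))\big\|_N\le C\theta^j\|q_i(u)-\bar q(\rho(u))\|_N+CkR\sigma .
\end{equation}
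All these bounds hold for all $u\le t$ outside an event of the probability stated in the lemma. We work on the complement and consider only times up to $t$.

We prove by induction over the multiples $u$ of $r$ that
\begin{equation}\label{hyp}
|e_u|\le R,\qquad\Big(\frac1N\sum_{i\ge2}|q_i(u)-e_u|^2\Big)^{1/2}\le\frac34D .
\end{equation}
The first inequality holds at $u=0$ by \eqref{noise}.

\paragraph*{Step 2: One block of the dynamics.}
Assume \eqref{hyp} at time $u$. The labels of agents $2,\dots,N$ stay fixed for $r$ periods, and $2R/\sqrt N\le2C_2\sigma D\le D/4$ for large $k$. Therefore $\|q_i(u+s)-e_u\|_N\le D$ for $0\le s<r$. For $\rho=\rho(u+s)$ this gives
\begin{equation}\label{disp}
|\bar q(\rho)-e_u|\le D,\qquad\|q_i(u+s)-\bar q(\rho)\|_N\le D,\qquad|\kappa_x(\rho)|\le D .
\end{equation}
We have $\sigma\le D$ and $\eta^2=o(D)$. As long as $e_{u+s}=O(\eta)$, the bounds \eqref{G2}, \eqref{noise} and \eqref{disp} yield
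\[
|e_{u+s+1}-\bL e_{u+s}-\bB\bK\bS^se_u|\le CD .
\]
Since $\bS^{s+1}=\bL\bS^s+\bB\bK\bS^s$, induction on $s$ gives $|e_{u+s}-\bS^se_u|\le C\Lambda^rD$ for $s\le r$. Suppose that
\begin{equation}\label{choice1}
|\bS^r|\le\tfrac12,\qquad C_2\ge2C\Lambda^r .
\end{equation}
Then $|e_{u+r}|\le R$. Throughout the block, $|e_{u+s}|\le CR$, and so $\mu_{u+s}\in\cB$.

\paragraph*{Step 3: The prediction error.}
Let $u$ be a multiple of $r$ such that \eqref{hyp} holds at all earlier multiples. By Step 2, or by \eqref{noise} if $u=0$, we have $|e_u|\le R$ and $\mu_0,\dots,\mu_u\in\cB$. Also \eqref{disp} holds at all times before $u$.

Projections are non-expansive. Hence \eqref{G1} and \eqref{noise} show that the predictor of an agent $i\ge2$ at time $u$ satisfies
\[
|\hat\nu_{j-1}-\mu_{u-j+1}|\le\Lambda|\hat\nu_j-\mu_{u-j}|+C\tau^{s(u-j)}\dist(\rho_i^j(u),\rho(u-j))+C\sigma .
\]
The initial error $|\hat\nu_m-\mu_{u-m}|$ is at most $Ck\sigma$ in root mean square. Iterate the inequality and use \eqref{dist}, \eqref{disp} and $R\le1$. The root mean square of $|\hat\nu_0-\mu_u|$ over $i\ge2$ is then at most
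\[
Ck\Lambda^k\sigma+CD\sum_{j=1}^m(\Lambda\theta)^j\tau^{s(u-j)}\le CD\Big(\frac1{C_1}+r\tau^r+\frac{\tau^r}{1-\tau}\Big).
\]
Here we used $\Lambda\theta<\tau$, and $s(u-j)=r-j$ for $j\le r$.

Choose $C_1$ and $r$ so large that the right side is at most $D/4$ and $|\bS^r|\le1/2$. Then choose $C_2$ to satisfy \eqref{choice1}. Since $|e_u|\le R$, the final projection in (P1) does not increase the error, and rounding adds at most $D/2$. This proves \eqref{hyp} at time $u$.

The induction is complete, and Step 2 gives $|\mu_t-\mu^*|\le CR+|\bar\mu-\mu^*|\le C\eta$.
\end{proof}

\subsection{The Nash Property}

We can now prove the main result.

\begin{theorem}\label{upper}
Let $(\mu^*,\pi^*)$ be a regular stationary pair of a linear or classical game. Let $d\ge1$ and $0<\gamma<\gamma_d$. There is a constant $C$ with the following property. For every $\varepsilon\in(0,1/2)$ there are a distribution $\bar\mu$ with $\|\bar\mu-\mu^*\|_1\le\varepsilon$ and a local policy with messages of at most $C\log^2(1/\varepsilon)$ bits, neither depending on $N$ or $\beta$, such that, whenever
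\begin{equation}\label{Nbound}
N\ge C\varepsilon^{-1/\gamma}\log\frac1{\varepsilon(1-\beta)}
\end{equation}
and all agents use this policy from independent initial states with law $\bar\mu$:
\begin{itemize}
\item[(i)] the tracking error is at most $\varepsilon$, and remains so if one agent deviates;
\item[(ii)] if $(\mu^*,\pi^*)$ is an MFE for $\beta$, the joint policy is an $\varepsilon$-Nash equilibrium.
\end{itemize}
The same $C$ works for all stationary pairs in a neighborhood of $(\mu^*,\pi^*)$.
\end{theorem}

\begin{proof}
By symmetry we consider deviations of agent $1$. The other agents use action distributions within $O(\eta)$ of $\pi^*$, and their sampling error is $O(N^{-1/2})=O(\eta)$. By Lemma~\ref{track}, whatever agent $1$ does,
\[
\cE\le\bar\cE:=C\eta+\frac{Ck}{1-\beta}\,e^{-c_0N\sigma^2}.
\]

Now suppose that \eqref{bellman} holds. Given everything that agent $1$ knows when it acts, its next state has law $p(\,\cdot\,|x_1(t),a_1(t),\mu_t)$. By \eqref{span} and the Lipschitz continuity of $p$ and $c$,
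\begin{multline*}
\rE\big[c(x_1(t),a_1(t),\mu_t)+\beta h(x_1(t+1))-h(x_1(t))\big]\\
=g+\rE\,\Gamma(x_1(t),a_1(t))+O(\rE|\mu_t-\mu^*|).
\end{multline*}
Multiplying by $(1-\beta)\beta^t$ and summing gives
\[
J_1=g+(1-\beta)\bar\mu(h)+(1-\beta)\sum_{t\ge0}\beta^t\,\rE\,\Gamma(x_1(t),a_1(t))+O(\bar\cE).
\]
The sum is nonnegative for every policy of agent $1$. Under (P2), the probability of an action outside the support of $\pi^*$ is $O(\eta)$, so the sum contributes $O(\eta)$. A deviation therefore gains at most $C\bar\cE$.

By \eqref{theta}, $\eta\le C\theta^{2\gamma k}$. Among the values of $k$ allowed by Lemma~\ref{track}, take the smallest for which $\theta^{2\gamma k}$ is below a sufficiently small multiple of $\varepsilon$. Then $k\le C\log(1/\varepsilon)$ and $\sigma^{-2}\le C\varepsilon^{-1/\gamma}$. With a large enough constant, \eqref{Nbound} gives $N\ge\sigma^{-2}$ and makes the second term of $\bar\cE$ a small multiple of $\varepsilon$ too. This proves (i) and (ii).

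Finally, $\bL$ and $\bB$ depend continuously on the pair. Hence $\Lambda$, $\theta$, $\tau$, $\bK$, the norm, the radius of $\cB$ and all constants can be kept fixed in a neighborhood.
\end{proof}

\begin{corollary}\label{generic-cor}
Let $|\sA|\ge2$. For almost every linear game there are $\beta_0<1$, $\gamma>0$ and $C$ such that the conclusions of Theorem~\ref{upper} hold with $d=1$, and with these $\gamma$ and $C$, for every $\beta\in[\beta_0,1)$ and every MFE for $\beta$. Any positive $\gamma<\frac12\log_2\frac1{1-\alpha}$ can be used.
\end{corollary}

\begin{proof}
By Lemma~\ref{generic}, we may assume that all MFEs for $\beta=1$ are regular. By \eqref{span}, these form a compact set, and this set contains every limit point of MFEs as $\beta\to1$. Cover it by finitely many of the neighborhoods given by Theorem~\ref{upper}, using Lemma~\ref{spectral} to obtain a common $\gamma$. These neighborhoods contain all MFEs for $\beta$ near one.
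\end{proof}

\section{Optimality of the Exponent}

We now show that $\gamma_d$ cannot be improved. The proof perturbs one transition by $N^{-1/2}$. After $j$ periods this perturbation has grown by a factor $\lambda^j$, while each agent has had access to only $O(\Delta^j)$ observations since it occurred. Rare departures from $\pi^*$ cannot react strongly enough to cancel it.

\subsection{A Lower Bound for All Local Policies}

\begin{theorem}\label{lower}
Let $(\mu^*,\pi^*)$ be an unstable stationary pair of a linear or classical game, with $\pi^*$ deterministic. Let $d\ge0$ and $\beta=\beta_N\to1$. For each $N$, take any initial law and any local policies. The policies may differ between agents and may use unbounded messages and shared randomness. Then the tracking errors satisfy
\[
\cE_N\ge N^{-\gamma_d-o(1)} .
\]
\end{theorem}

\begin{proof}
Suppose that $\cE_N\le N^{-\gamma}$ along a subsequence, for some $\gamma>\gamma_d$. Fix $0<\xi<\min\{1/2,(\gamma-\gamma_d)/2\}$ and set
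\[
\omega:=\max\{\lambda,\sqrt\Delta\},\quad\Omega:=\omega^{1+\xi},\quad k:=\Big\lfloor\frac{(\frac12-\xi)\log N}{\log\Omega}\Big\rfloor,\quad\delta_j:=\frac{\Omega^j\log^4N}{\sqrt N}.
\]
Since $\log\lambda/\log\omega=1-2\gamma_d$, for large $N$ we have
\begin{equation}\label{scales}
\delta_k\le N^{-\xi}\log^4N,\qquad\lambda^k\ge N^{1/2-\gamma_d-2\xi}.
\end{equation}
Use a norm on $\sT$ with $|\bL|<\Omega$. We call a quantity \emph{negligible} if it is at most $Ce^{-c_0\log^2N}$. All estimates below are uniform in $j\le k$.

The discounted average over $t$ of $\sum_{j=0}^k\rE\|\zeta_{t+j}-\zeta^*\|_1$ is at most $(k+1)\beta^{-k}\cE_N$, and $\beta^{-k}=N^{o(1)}$. After a shift of time we may therefore assume that
\begin{equation}\label{window}
\sum_{j=0}^k\rE\|\zeta_j-\zeta^*\|_1\le N^{-\gamma+o(1)} .
\end{equation}

We represent all randomization used by the policies by a seed drawn at the start of the game. Let $\cF_j$ be generated by this seed and the history before the draws of period $j$. Let $y_j$ be the vector of the entries $\zeta_j(x,a)$ with $a\ne\pi^*(x)$, measured in $\ell_1$. With $F(\mu):=F(\mu,\pi^*)$, we have
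\begin{equation}\label{dyn}
\mu_{j+1}=F(\mu_j)+M(\mu_j)y_j+w_j .
\end{equation}
Here $M(\mu)$ has columns $p(\,\cdot\,|x,a,\mu)-p(\,\cdot\,|x,\pi^*(x),\mu)$. Given $\cF_j$, the noise $w_j$ is an average of $N$ independent, bounded and centered vectors.

\paragraph*{Step 1: Conditioning on the contacts.}
Let $\cH$ be generated by $\cF_0$ and the contacts of periods $0,\dots,k$. When $d=0$ there are no contacts, and $\cH=\cF_0$. Define the \emph{observation} $o_i(j)$ to be $x_i(j+1)$, except in the linear game with $d=0$, where it is $(z_i(j),x_i(j+1))$.

Given $\cH$ and the earlier observations, the $o_i(j)$ are independent with laws $\psi(\,\cdot\,|\iota_i(j),\mu_j)$. Here $\iota_i(j)$ consists of the state and action of agent $i$ and the states of its contacts. Depending on the model, $\psi$ is $p(x'|x,a,\mu)$, $\bar p(x'|x,a,z)$ or $\mu(z)\bar p(x'|x,a,z)$. In each case $\log\psi$ is Lipschitz in $\mu$ near $\mu^*$.

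Put $I_i(j,j):=\{i\}$, and obtain $I_i(j,u)$ from $I_i(j,u+1)$ by adding the contacts of its members in period $u$. The \emph{cone} of $(i,j)$ consists of the observations $o_l(u)$ with $0\le u<j$ and $l\in I_i(j,u+1)$. It contains at most $\Delta^{j-u}$ observations from period $u$. Given $\cH$, the cone determines $(x_i(j),a_i(j))$. For each $o_l(u)$ in the cone, $\iota_l(u)$ is determined by the earlier observations in the cone.

Let $R_j$ be the largest number of cones $(i,j)$, $i\le N$, that contain a given observation. If $m$ agents can be reached from an observation at some time, then the number of contacts drawn among them in the next round is binomial with mean $dm$. Since $\Delta<\Omega^2$, Lemma~\ref{chernoff} with $u=\log^2N$ and a union bound give
\begin{equation}\label{Rj}
R_j\le C\Omega^{2j}\log^2N\qquad(j\le k)
\end{equation}
outside an event of negligible probability.

Let $\cG\in\cH$ be the event on which \eqref{Rj} holds,
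\begin{equation}\label{good}
\sum_{j=0}^k\rE[\|\zeta_j-\zeta^*\|_1\,|\,\cH]\le N^{-\gamma/2},
\end{equation}
and $\rP(\max_{j<k}|w_j|>N^{-1/2}\log N\,|\,\cH)$ is negligible. By Hoeffding's and Markov's inequalities, $\rP(\cG)\to1$. In Steps 2 and 3 we condition on $\cH$ and work on $\cG$.

\paragraph*{Step 2: Driven systems.}
Generate each observation from its own independent uniform random variable. For a sequence $\nu=(\nu_u)$ of distributions, the \emph{$\nu$-driven system} uses the same policies and uniform variables, but has $\psi(\,\cdot\,|\iota,\nu_u)$ in place of $\psi(\,\cdot\,|\iota,\mu_u)$. Write $y_j^\nu$ for its vector $y_j$. For fixed $\nu$, put $\bar y_j(\nu):=\rE[y_j^\nu|\cH]$.

For fixed $\nu$, the pair $(x_i(j),a_i(j))$ depends only on the uniform variables of its cone. Lemma~\ref{read} and \eqref{Rj} show that
\begin{equation}\label{unif}
|y_j^\nu-\bar y_j(\nu)|\le C\delta_j/\log N
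\end{equation}
fails with probability at most $Ce^{-c_0\log^4N}$. There are only $e^{O(\log^2N)}$ sequences of $k$ empirical distributions of $N$ points. Let $\cW$ be the event that \eqref{unif} holds for all of them and all $j\le k$, and that $\max_{j<k}|w_j|\le N^{-1/2}\log N$. Its complement has negligible conditional probability. The true system is the one driven by its own sequence $(\mu_u)$, so on $\cW$ we may apply \eqref{unif} to it.

We also need to compare two driven systems. Let $\bar\nu$ be a fixed sequence near $\mu^*$. Let $\nu$ be a sequence, possibly adapted to the past of the system it drives, with $|\nu_u-\bar\nu_u|\le\delta_u$ for $u<j$. We claim that
\begin{equation}\label{compare}
\big|\rE[y_j^\nu|\cH]-\bar y_j(\bar\nu)\big|\le C\delta_j\log N\,|\bar y_j(\bar\nu)|+\text{negligible}.
\end{equation}
To see this, order the observations of a cone by time. Given the entire past, the law of $o_l(u)$ is within a factor $e^{C\delta_u}$ of $\psi(\,\cdot\,|\iota_l(u),\bar\nu_u)$. Since $\iota_l(u)$ is determined by the earlier part of the cone, the same is true given that part alone. Moreover,
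\[
\sum_{u<j}\Delta^{j-u}\delta_u^2\le C\delta_j^2,
\]
because $\Delta<\Omega^2$. Apply Lemma~\ref{ratio} with $\ell=\log N$, as \eqref{scales} permits, to the events $\{(x_i(j),a_i(j))=(x,a)\}$. Averaging over $i$ proves \eqref{compare}. The argument is unchanged if the laws of the observations in period $0$ are modified by factors $1+O(N^{-1/2})$.

\paragraph*{Step 3: Concentration of the mean-field term.}
Define an $\cH$-measurable sequence by
\[
\bar\nu_0:=\mu_0,\qquad\bar\nu_{j+1}:=F(\bar\nu_j)+M(\bar\nu_j)\bar y_j(\bar\nu).
\]
We show by induction that it stays near $\mu^*$ and that
\begin{equation}\label{conc}
|\mu_j-\bar\nu_j|\le\delta_j\quad\text{on }\cW .
\end{equation}
Assume \eqref{conc} up to time $j$. With \eqref{good}, it gives $|\bar\nu_u-\mu^*|=o(1)$ for $u\le j$.

Consider the \emph{clamped} system, which in period $u$ is driven by its own mean-field term if that is within $\delta_u$ of $\bar\nu_u$, and by $\bar\nu_u$ otherwise. On $\cW$ it agrees with the true system up to time $j$. Applying \eqref{compare} to it, we get
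\begin{equation}\label{ybar}
|\bar y_j(\bar\nu)|\le2\,\rE[\,|y_j|\;|\,\cH]+\text{negligible}\le CN^{-\gamma/2}.
\end{equation}
On $\cW$, apply \eqref{unif} and \eqref{compare} to the realized sequence $(\mu_u)$, regarded as a fixed sequence. With \eqref{ybar}, they give $|y_j-\bar y_j(\bar\nu)|=o(\delta_j)$. Now \eqref{dyn} yields
\[
|\mu_{j+1}-\bar\nu_{j+1}|\le(|\bL|+o(1))\delta_j+N^{-1/2}\log N\le\delta_{j+1}.
\]
This proves \eqref{conc}, and also \eqref{ybar}, for all $j\le k$.

\paragraph*{Step 4: A perturbation that cannot be cancelled.}
Let $\phi\ne0$ be a complex linear functional on $\sT$ with $\phi\bL=\lambda_0\phi$ and $|\lambda_0|=\lambda$. Choose $x_0\in\sX$ with $\phi(\delta_{x_0}-\mu^*)\ne0$, where $\delta_{x_0}$ is the point mass at $x_0$. Define $\rP'$ by changing only the transition of period $0$: each agent, independently with probability $N^{-1/2}$, is sent to $x_0$.

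The two laws agree on $\cH$. Given $\cH$, the density $d\rP'/d\rP$ is a product of $N$ independent factors $1+O(N^{-1/2})$ of mean one, so each of its moments is bounded uniformly in $N$. By H\"older's inequality, $\cW^c$ is conditionally negligible under $\rP'$ as well, and \eqref{window} extends to
\begin{equation}\label{etap}
\sum_{j=0}^k(\rE+\rE')\|\zeta_j-\zeta^*\|_1\le\eta'=N^{-\gamma+o(1)} .
\end{equation}
Write $\partial Y:=\rE'[Y1_\cG]-\rE[Y1_\cG]$. This vanishes when $Y$ is $\cH$-measurable. We have
\begin{equation}\label{ends}
\partial\mu_1=N^{-1/2}\big(\delta_{x_0}-\mu^*+o(1)\big),\qquad|\partial\mu_k|\le C\eta' .
\end{equation}
Let $\Phi(\mu):=F(\mu)-\mu^*-\bL(\mu-\mu^*)$. For $1\le j<k$, \eqref{dyn} gives
\begin{equation}\label{rec}
\partial\mu_{j+1}=\bL\,\partial\mu_j+\partial\Phi(\mu_j)+\partial\big(M(\mu_j)y_j\big)+\partial w_j .
\end{equation}
We bound the last three terms.

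\emph{The noise.} Under both laws, $w_j$ has mean zero and second moment $O(1/N)$. Thus $|\partial w_j|\le CN^{-1/2}\rP(\cG^c)^{1/2}=o(N^{-1/2})$.

\emph{The nonlinear term.} Put $m_j:=\rE[\mu_j|\cH]$. By \eqref{conc}, $|\mu_j-m_j|\le3\delta_j$ on $\cG\cap\cW$. Since $F$ is twice continuously differentiable,
\[
|\Phi(\mu_j)-\Phi(m_j)|\le C\big(|\mu_j-\mu^*|+|m_j-\mu^*|\big)|\mu_j-m_j| .
\]
As $\partial\Phi(m_j)=0$, \eqref{etap} gives $|\partial\Phi(\mu_j)|\le C\delta_j\eta'$, up to a negligible term.

\emph{The response of the agents.} Replacing $M(\mu_j)$ by the $\cH$-measurable matrix $M(\bar\nu_j)$ costs at most $C\delta_j\eta'$, up to a negligible term. Apply \eqref{compare} to the clamped system under both laws, and use \eqref{ybar}. On $\cG$ we obtain
\[
\big|\rE'[y_j|\cH]-\rE[y_j|\cH]\big|\le C\delta_j\log N\;\rE[\,|y_j|\;|\,\cH]+\text{negligible}.
\]
Hence $|\partial(M(\mu_j)y_j)|\le C\eta'\delta_j\log N$, up to a negligible term.

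Now apply $\phi$ to \eqref{rec}, divide by $\lambda_0^j$ and sum over $1\le j<k$. By \eqref{ends},
\[
c_0N^{-1/2}\le C\lambda^{-k}\eta'+C\eta'\log N\sum_{j<k}\lambda^{-j}\delta_j+o(N^{-1/2}).
\]
Since $\Omega>\lambda$, we have $\lambda^{-j}\delta_j\le\lambda^{-k}\delta_k\le\lambda^{-k}$. It follows from \eqref{scales} that
\[
\eta'\ge\lambda^kN^{-1/2-o(1)}\ge N^{-\gamma_d-2\xi-o(1)} .
\]
This contradicts \eqref{etap} and the choice of $\xi$.
\end{proof}

Theorems~\ref{upper} and \ref{lower} together determine the exponent.

\begin{corollary}\label{sharp}
Let $(\mu^*,\pi^*)$ be a regular, unstable stationary pair with $\pi^*$ deterministic, and let $d\ge0$. Suppose that $\beta_N\to1$ and $\log\frac1{1-\beta_N}\le N^{o(1)}$. The infimum of the tracking error over initial laws and local policies is $N^{-\gamma_d+o(1)}$. In particular, a polynomial rate is attainable if and only if $\lambda^2<d+1$.
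\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{lower}. The upper bound is trivial if $\gamma_d=0$. Otherwise, take $0<\gamma'<\gamma<\gamma_d$. Then $\varepsilon=N^{-\gamma'}$ satisfies \eqref{Nbound} for large $N$.
\end{proof}

\subsection{An Example}\label{example}

Consider agents who share a radio channel, with $\sX=\sA=\{0,1\}$. State $1$ means that the agent is transmitting, and action $1$ means that it switches off for the period. An agent who stays on suffers interference from its partner and backs off after a collision:
\[
\bar p(1|x,a,z)=0.01+0.98(1-a)(1-xz),\qquad\bar c(x,a,z)=(1-a)z+\tfrac34a .
\]
Write $m=\mu(1)$. The cost does not depend on the agent's own state, so action $0$ is optimal exactly when $m\le3/4$.

Under action $0$, the population map is $f(m)=0.99-0.98m^2$, with fixed point $m^*\approx0.617$. Every stationary pair satisfies $m\le f(m)$, and so $m\le m^*$. Therefore $m^*$ and $\pi^*\equiv0$ form the unique MFE for every $\beta$. It is regular, with $\lambda=1.96m^*\approx1.209$ and $\gamma_1\approx0.226$. By Theorem~\ref{upper}, one message per period gives an $\varepsilon$-Nash equilibrium as soon as
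\[
N\ge C\varepsilon^{-4.5}\log\frac1{\varepsilon(1-\beta)} .
\]

In contrast, $\pi^*$ itself is not $0.1$-Nash when $N$ is large and $(1-\beta)\log N$ is below a small constant. To see this, let agents $2,\dots,N$ use $\pi^*$. Whatever agent $1$ does,
\[
m_{t+1}=f(m_t)+w_t+O(1/N),
\]
where $w_t$ is an average of independent centered terms with variances bounded below. The map $f\circ f$ is increasing on $[0,1]$. Its fixed points are $m^*$, which is repelling, and $m_-\approx0.031$ and $m_+\approx0.989$, which are attracting. So every orbit of $f$ other than $m^*$ converges to the cycle $\{m_-,m_+\}$.

Fix a large $K$. By the Berry--Esseen theorem, from any configuration we have $|m_{t+1}-m^*|\ge K/\sqrt N$ with probability bounded below. By Chebyshev's inequality, with conditional probability at least $1/2$ we then have $|w_{t+j}|\le0.01K(1.1)^j/\sqrt N$ for all $j\ge1$. Near $m^*$, $|f(m)-m^*|\ge1.2|m-m^*|$. On these events the distance from $m^*$ stays above $K(1.1)^j/\sqrt N$ after $j$ further periods, until the population leaves a fixed neighborhood of $m^*$. This takes $O(\log N)$ periods.

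By Hoeffding's inequality, with high probability the population then reaches any given neighborhood of the cycle in boundedly many steps, and it leaves with probability at most $e^{-c_0N}$ per period. Repeating the argument shows that at each time $t\ge C\log N$, the population is near the cycle with probability as close to one as we wish. An agent who switches off whenever $m_t>3/4$ therefore gains nearly $(m_+-3/4)/2\approx0.12$.

\section{Conclusion}

We have shown that, in finite linear mean-field games with positive transitions, instability of a regular equilibrium does not prevent its use in a finite population. Random coupling amplifies perturbations by a factor below $\sqrt2$ per period, while messages passed along the same couplings reduce estimation errors by a factor $\sqrt2$. This gap yields approximate Nash equilibria with a population logarithmic in the horizon. For unstable equilibria with a deterministic policy, it also determines the best exponent for the tracking error.

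Our construction starts from a distribution near $\mu^*$ rather than from $\mu^*$ itself. For fixed $N$ it covers exponentially long horizons, but not the average cost. We have not treated continuous state spaces or zeros in the transition probability, and we make no claim about the smallest Nash gap of policies that do not track the equilibrium.

\begin{thebibliography}{99}
\bibitem{AJW15} S.~Adlakha, R.~Johari and G.~Y.~Weintraub. Equilibria of dynamic games with many players: existence, approximation, and market structure. \emph{J. Econom. Theory} 156 (2015), 269--316.
\bibitem{BA23} P.~Benjamin and A.~Abate. Networked communication for decentralised agents in mean-field games. arXiv:2306.02766.
\bibitem{BCR98} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{EDKB17} K.~Elamvazhuthi, V.~Deshmukh, M.~Kawski and S.~Berman. Mean-field controllability and decentralized stabilization of Markov chains, Part I. arXiv:1703.08243.
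\bibitem{EKPS00} W.~Evans, C.~Kenyon, Y.~Peres and L.~J.~Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10 (2000), 410--433.
\bibitem{GLSS15} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47 (2015), 99--108.
\bibitem{HMC06} M.~Huang, R.~P.~Malham\'e and P.~E.~Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6 (2006), 221--252.
\bibitem{KDG03} D.~Kempe, A.~Dobra and J.~Gehrke. Gossip-based computation of aggregate information. \emph{Proc. FOCS} (2003), 482--491.
\bibitem{KS66} H.~Kesten and B.~P.~Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37 (1966), 1463--1481.
\bibitem{KJ11} U.~A.~Khan and A.~Jadbabaie. Networked estimation under information constraints. arXiv:1111.4580.
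\bibitem{LL07} J.-M.~Lasry and P.-L.~Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007), 229--260.
\bibitem{Swarm} Mean-field feedback control on $N$-agent swarms: long-time local stabilization guarantees. Preprint, arXiv:2612.45336.
\bibitem{Sal23} N.~Saldi. Linear mean-field games with discounted cost. arXiv:2301.06074.
\bibitem{SBR18} N.~Saldi, T.~Ba\c{s}ar and M.~Raginsky. Markov--Nash equilibria in mean-field games with discounted cost. \emph{SIAM J. Control Optim.} 56 (2018), 4256--4287.
\bibitem{Smi57} O.~J.~M.~Smith. Closer control of loops with dead time. \emph{Chem. Eng. Prog.} 53 (1957), 217--219.
\bibitem{TZ26} L.~Tangpi and K.~Zhang. The convergence problem for ergodic mean field games. arXiv:2612.23040.
\bibitem{TM04} S.~Tatikonda and S.~Mitter. Control under communication constraints. \emph{IEEE Trans. Automat. Control} 49 (2004), 1056--1068.
\bibitem{WBV08} G.~Y.~Weintraub, C.~L.~Benkard and B.~Van Roy. Markov perfect industry dynamics with many firms. \emph{Econometrica} 76 (2008), 1375--1411.
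\bibitem{YGH24} B.~Yardim, A.~Goldman and N.~He. When is mean-field reinforcement learning tractable and relevant? \emph{Proc. AAMAS} (2024). arXiv:2402.05757.
\end{thebibliography}

\end{document}
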